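\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\title{A Random Walk Proof for Two-armed Bandit A/B Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Wen, Zhang, Yan and Shi (2025) test for a positive average treatment effect by running a two-armed bandit on permuted doubly robust pseudo-outcomes. They derive their main theorem, on type-I error control and consistency, from the strategic central limit theorem. This paper gives an elementary proof. A deterministic inequality shows that the absolute bandit statistic is a maximum of ordinary partial sums, up to the size of one summand. After that, the classical central limit theorem, the law of large numbers and Kolmogorov's inequality suffice. The proof covers cross-fitting as well as external training data. As in the original proof, type-I error control is obtained for quantile aggregation of the $p$-values. We show separately that it is false for the Cauchy combination at level $0.05$, although it holds for that rule in the limit of small levels.
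\end{abstract}

\section{Introduction}
This paper concerns the theory behind a recent method for A/B testing. A company has tried a new policy alongside an old one and must decide whether the new one is better on average. In applications such as ride-sharing, the effect is small and the sample is limited. With these applications in mind, \citet{wang2025} proposed the permuted two-armed bandit test, P-TAB. It adds up estimates of the treatment effect one at a time, multiplying each by the sign of the running total. It repeats this over random orderings and merges the resulting $p$-values. Their main result, Theorem 1, says that the test is asymptotically valid and consistent.

A proof faces three difficulties. First, each sign depends on the earlier data, so the statistic is not a sum of independent terms. Second, the sign rule is discontinuous, so a small error in one summand may change many later signs. Third, under cross-fitting an observation helps to train the estimates used in the other folds, so after permutation it can influence its own sign. All three difficulties come from the signs. We remove the signs before doing any probability.

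\subsection{Related works}
Two lines of work are closest to ours.

The first is the theory of bandit statistics. The strategic central limit theorem (SCLT) of \citet{chen2022} is proved by comparing the statistic, piece by piece, with the solution of a stochastic differential equation with discontinuous drift. \citet{chen2023} developed it into a two-sample test, and \citet{zhang2025} and \citet{wang2025} combined it with doubly robust estimation. The high-dimensional extension of \citet{chen2026} also proceeds through such an equation. The proof of \citet{wang2025} assumes an external training sample, expands the mean and the variance of the pseudo-outcome to second order in the nuisance functions, and inserts them into the tail formula of the SCLT. Those authors also note that the martingale central limit theorem handles the oracle statistic when the effect is exactly zero. That observation does not cover negative effects or estimated pseudo-outcomes.

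The second is the theory of the reflected random walk $R_i=|R_{i-1}+x_i|$ and the queueing recursion $W_i=\max(0,W_{i-1}+x_i)$ of \citet{lindley1952}. It is classical that $W_n$ is a maximum of partial sums \citep[Section VI.9]{feller1971}. \citet{peigne2019} compare the two processes in order to study recurrence, and \citet{ngo2019} prove a limit theorem for the reflected walk. Our Lemma \ref{lem:path} is a comparison of this known type. Our Lemma \ref{lem:max} is one half of a theorem of \citet{erdos1946}, proved here by L\'evy's reflection argument. What we add is the observation that these two facts can replace the SCLT.

The other ingredients are also borrowed. Splitting the estimation error into a centered part and a product, and conditioning fold by fold, are standard in double machine learning \citep{chernozhukov2018,kallus2020}. The counting argument for quantile aggregation is that of \citet{meinshausen2009}, which \citet{wang2025} use as well. The Cauchy combination is due to \citet{liu2020}. Its behavior at small levels is studied by \citet{gui2025} and \citet{chakraborty2025}, and \citet{chen2024} discuss numerical evidence that it can be anti-conservative in Gaussian models.

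\subsection{Contributions}
\begin{itemize}
\item We prove the main theorem of \citet{wang2025} from first principles. The proof uses no SCLT, stochastic differential equation, bandit density or functional derivative, and it needs no convergence rate for the variance. It applies to the cross-fitted algorithm and to any number of permutations, and it carries over to dynamic settings.
\item We determine what becomes of the theorem under the Cauchy combination, which the algorithm of \citet{wang2025} allows but their proof does not treat.
\end{itemize}

\subsection{Paper organization}
Section \ref{sec:iid} describes the test and states the main theorem. Section \ref{sec:dynamic} treats dynamic settings, and Section \ref{sec:conclusion} concludes. Proofs are in the Supplementary Materials. The whole proof of the main theorem is in Sections \ref{sec:prelim}--\ref{sec:proof1}; it uses nothing that comes after them.

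\section{A/B testing in i.i.d.\ settings}\label{sec:iid}
We fix the model in Section \ref{sec:hyp}, explain the main idea in Section \ref{sec:oracle}, and state the results in Section \ref{sec:practical}.

\subsection{Testing hypotheses}\label{sec:hyp}
The data are $n$ independent copies of $(X,A,Y)$, consisting of covariates, a treatment in $\{0,1\}$ and an outcome. With potential outcomes $Y^{(0)}$ and $Y^{(1)}$, the average treatment effect is $\mu=\E(Y^{(1)}-Y^{(0)})$. The hypotheses are
\[
\mathcal H_0:\mu\le 0\qquad\text{versus}\qquad \mathcal H_1:\mu>0 .
\]
Write $m(a,x)=\E(Y\mid A=a,X=x)$ and $q(a,x)=\Prob(A=a\mid X=x)$.

\begin{assumption}[Consistency]\label{as:1}
$Y=Y^{(A)}$ almost surely.
\end{assumption}
\begin{assumption}[Unconfoundedness]\label{as:2}
$A$ and $(Y^{(0)},Y^{(1)})$ are independent given $X$.
\end{assumption}
\begin{assumption}[Positivity]\label{as:3}
$q>\epsilon$ for some constant $\epsilon>0$.
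\end{assumption}

These assumptions give $m(a,X)=\E(Y^{(a)}\mid X)$, and hence $\mu=\E[m(1,X)-m(0,X)]$.

\subsection{Oracle test via random walks}\label{sec:oracle}
Given rewards $x_1,\dots,x_n$, the bandit statistic $T_n$ is defined by
\begin{equation}\label{eq:bandit}
T_0=0,\qquad T_i=T_{i-1}+s_ix_i .
\end{equation}
Here $s_1$ is a fair random sign. For $i\ge2$, the arm is $s_i=1$ if $T_{i-1}>0$ and $s_i=-1$ otherwise. The test uses only $|T_n|$, and Lemma \ref{lem:path} shows that for every sequence of rewards,
\[
0\ \le\ |T_n|-\max_{0\le k\le n}\sum_{i=k+1}^n x_i\ \le\ \max_{1\le i\le n}|x_i| .
\]

This explains the test in the oracle case, where the rewards are i.i.d.\ with mean $\mu$ and variance $\sigma^2$. The statistic is then essentially the maximum of a random walk. If $\mu>0$, the maximum is at least the full sum, which grows linearly. If $\mu\le0$, centering the steps can only raise the maximum. By reflection, the centered maximum exceeds $z\sigma\sqrt n$ with limiting probability at most $2\Phi(-z)$, where $\Phi$ is the standard normal distribution function. Moreover, a maximum of partial sums is stable under errors whose partial sums are small. This lets us pass to estimated rewards.

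\subsection{Practical test via pseudo-outcomes and permutation}\label{sec:practical}
We now recall Algorithm 1 of \citet{wang2025}.

\smallskip\noindent\textbf{Pseudo-outcomes.}
The doubly robust score is
\begin{equation}\label{eq:score}
\psi=m(1,X)-m(0,X)+\frac{2A-1}{q(A,X)}\,[Y-m(A,X)].
\end{equation}
Split the indices, without looking at the data, into a fixed number $K$ of folds $\mathcal D_1,\dots,\mathcal D_K$. For each $k$, compute estimates $\widehat m,\widehat q$ from training data that are independent of the observations in $\mathcal D_k$. For $i\in\mathcal D_k$, the pseudo-outcome $\widehat\mu_i$ is \eqref{eq:score} at the $i$th observation, with these estimates in place of $m,q$. Cross-fitting trains on the other folds, and an external training sample is the case $K=1$. Let $\overline\mu$ and $\widehat\sigma^2=\sum_i(\widehat\mu_i-\overline\mu)^2/(n-1)$ be the sample mean and variance.

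\smallskip\noindent\textbf{Permutation.}
Draw uniform random permutations $\Pi_1,\dots,\Pi_B$, independently of each other and of everything above. Let $T^{(b)}$ be the final value of \eqref{eq:bandit} for the rewards $x_i=\widehat\mu_{\Pi_b(i)}/(\sqrt n\,\widehat\sigma)$, and put $p_b=2\Phi(-|T^{(b)}|)$. (The event $\widehat\sigma=0$ will have vanishing probability, so any convention may be used on it.) For a fixed $\gamma\in(0,1)$, the quantile rule and the Cauchy rule give
\[
\widehat p_Q=\min\{1,\ p_{(\lceil\gamma B\rceil)}/\gamma\},
\qquad
\widehat p_C=\frac12-\frac1\pi\arctan\Big\{\frac1B\sum_{b=1}^B\cot(\pi p_b)\Big\},
\]
where $p_{(1)}\le\dots\le p_{(B)}$ are the ordered values and $\cot\pi=-\infty$. Since the cotangent is decreasing, $p_{(1)}\le\widehat p_C\le p_{(B)}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} and Assumption \ref{as:iid} of Section \ref{sec:assumptions} hold. Fix $\alpha\in(0,1)$, and let $B\ge1$ be fixed or depend on $n$.
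\begin{enumerate}
\item[(i)] \textbf{Type-I error control}: If $\mu\le0$, then $\limsup_n\Prob(\widehat p_Q<\alpha)\le\alpha$.
\item[(ii)] \textbf{Consistency against fixed alternatives}: If $\mu>0$, then $\Prob(\widehat p_Q<\alpha)\to1$ and $\Prob(\widehat p_C<\alpha)\to1$.
\end{enumerate}
\end{theorem}

This is Theorem 1 of \citet{wang2025}. For fixed $B$, the upper limit in (i) is a limit; see Section \ref{sec:joint}. Their statement does not name the aggregation rule, and their proof is for $\widehat p_Q$. The next result shows that no proof can extend (i) to $\widehat p_C$, and says what holds instead.

\begin{proposition}\label{prop:cauchy}
Under the same assumptions, let $B$ be fixed. If $\mu<0$, then $\Prob(\widehat p_C<\alpha)\to0$. If $\mu=0$, then $\Prob(\widehat p_C<\alpha)$ has a limit $\rho_B(\alpha)$ that depends only on $B$ and $\alpha$, and
\begin{enumerate}
\item[(i)] $\rho_B(\alpha)/\alpha\to1$ as $\alpha\to0$, for each $B$;
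\item[(ii)] $\rho_B(0.05)>0.05$ for all sufficiently large $B$.
\end{enumerate}
\end{proposition}

\section{A/B testing in dynamic settings}\label{sec:dynamic}
Now the data are $n$ independent copies of a trajectory $(X_t,A_t,Y_t)_{t\le H}$, with a fixed horizon $H$.

\begin{assumption}[Markov assumption]\label{as:markov}
Given $(X_j,A_j)_{j\le t}$, the law of $X_{t+1}$ and the mean of $Y_t$ depend only on $(t,X_t,A_t)$.
\end{assumption}

Let $\E^a$ refer to the process with the same initial law, transitions and mean rewards in which every action is $a$. Put $V_t^a(x)=\E^a(\sum_{j\ge t}Y_j\mid X_t=x)$. The treatment effect is $\mu=\E[V_1^1(X_1)-V_1^0(X_1)]/H$. Let $\omega_t^a$ be the density of the law of $(X_t,A_t)$ in that process with respect to its law in the experiment. The score is $\psi=(\psi^1-\psi^0)/H$, where
\[
\psi^a=V_1^a(X_1)+\sum_{t=1}^H\omega_t^a(X_t,A_t)\,[Y_t+V_{t+1}^a(X_{t+1})-V_t^a(X_t)].
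\]
We have $V_{H+1}^a=0$ and $\omega_t^a(\cdot,1-a)=0$, and the estimates $\widehat V_t^a,\widehat\omega_t^a$ are taken to satisfy the same identities. Pseudo-outcomes and $p$-values are formed from this score as in Section \ref{sec:practical}.

\begin{theorem}\label{thm:dynamic}
Under Assumption \ref{as:markov} and Assumption \ref{as:dyn} of Section \ref{sec:assumptions}, both conclusions of Theorem \ref{thm:main} hold for the dynamic test.
\end{theorem}

This corresponds to Theorem 2 of \citet{wang2025}. Section \ref{sec:assumptions} notes how our conditions differ from their printed ones.

\section{Conclusion}\label{sec:conclusion}
The absolute two-armed bandit statistic is a reflected random walk, and it lies within one step of a maximum of partial sums. Consistency follows from the lower bound in this comparison, and validity from the upper bound. Because the comparison holds for every sequence of rewards, estimation errors can be handled without following their effect on the arms.

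\clearpage
\begin{center}{\Large Supplementary Materials}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}
\setcounter{assumption}{0}
\renewcommand{\theassumption}{A\arabic{assumption}}

\section{Theoretical proof}

\subsection{Preliminary}\label{sec:prelim}

\begin{lemma}\label{lem:path}
For real numbers $x_1,\dots,x_n$, let $W=\max_{0\le k\le n}\sum_{i=k+1}^nx_i$, an empty sum being zero. For either value of $s_1$, the statistic \eqref{eq:bandit} satisfies
\[
W\le|T_n|\le W+\max_i|x_i|.
\]
\end{lemma}

\begin{proof}
Since $s_iT_{i-1}=|T_{i-1}|$, multiplying \eqref{eq:bandit} by $s_i$ gives $|T_i|=\big||T_{i-1}|+x_i\big|$. Hence $|T_i|\ge|T_{i-1}|+x_i$, and summing over $i>k$ gives the lower bound.

For the upper bound, let $k$ be the last index with $|T_{k-1}|+x_k<0$, or $k=0$ if there is none. Then $|T_n|=|T_k|+\sum_{i>k}x_i\le |T_k|+W$. If $k=0$, then $T_k=0$. Otherwise $|T_k|=-x_k-|T_{k-1}|\le|x_k|$.
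\end{proof}

\begin{lemma}\label{lem:max}
Let $U_0=0,U_1,U_2,\dots$ be a random walk whose i.i.d.\ steps have mean $0$ and variance $1$. For every $z>0$,
\[
\limsup_n\Prob\Big(\max_{0\le j\le n}U_j\ge z\sqrt n\Big)\le2\Phi(-z).
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$ and put $c_n=\min_{0\le j\le n}\Prob(U_j\ge-\delta\sqrt n)$. By the central limit theorem, $\Prob(U_j\ge0)\to1/2$ as $j\to\infty$. For each fixed $j$, $\Prob(U_j\ge-\delta\sqrt n)\to1$. Thus $\liminf_nc_n\ge1/2$. Let $\tau$ be the first $j$ with $U_j\ge z\sqrt n$. By independence of the increments,
\[
\Prob\big(U_n\ge(z-\delta)\sqrt n\big)\ge\sum_{j=1}^n\Prob(\tau=j)\,\Prob(U_n-U_j\ge-\delta\sqrt n)\ge c_n\Prob(\tau\le n).
\]
The left side tends to $\Phi(\delta-z)$. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Assumptions}\label{sec:assumptions}
Throughout, $\E Y^2<\infty$ and $\sigma^2=\operatorname{Var}(\psi)>0$. Both conditions are implicit in \citet{wang2025}, whose proof bounds $\sigma^2$ in terms of $\operatorname{Var}(Y)$ and divides by $\sigma$.

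Let $\mathcal F_k$ be the $\sigma$-field generated by the training data and the estimates for fold $k$. Write $\E_k$ for conditional expectation given $\mathcal F_k$, and $\|\cdot\|_k$ for the corresponding $L^2$ norm. Inside these, functions are evaluated at an observation from $\mathcal D_k$. The following conditions are imposed on each fold.

\begin{assumption}[Nuisance functions]\label{as:iid}
The estimate $\widehat q$ takes values in $[\epsilon',1]$ for a constant $\epsilon'>0$. Moreover, $\|\widehat q-q\|_k=O_p(n^{-\ell_1})$ and $\|\widehat m-m\|_k=O_p(n^{-\ell_2})$, where $\ell_1,\ell_2>0$ and $\ell_1+\ell_2>1/2$.
\end{assumption}

This follows from Assumption A2 of \citet{wang2025} by Markov's inequality. We do not need their requirement that $m$ and $\widehat m$ be bounded.

\begin{assumption}[Nuisance functions in dynamic settings]\label{as:dyn}
The rewards are bounded, and $\|\widehat\omega_t^a-\omega_t^a\|_k$ and $\|\widehat V_t^a-V_t^a\|_k$ are $o_p(n^{-1/4})$ for all $t,a$. Either the $\omega_t^a$ are bounded, or they are square integrable and the $\widehat V_t^a$ are uniformly bounded.
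\end{assumption}

Assumption \ref{as:dyn} is used only for Theorem \ref{thm:dynamic}. \citet{wang2025} print the rate $o_p(n^{-1/4})$ for the squared norms, but their proof uses it for the norms, as we do. Our last condition is not on their list; it supplies moment bounds that their variance calculation takes for granted. Their condition on basis functions is not needed.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof1}
The proof has three steps: we split the estimation error, treat one ordering, and aggregate.

\medskip\noindent\textit{Step I.}
Put $J=2A-1$ and $R=Y-m(A,X)$. Then $\E(R\mid A,X)=0$, and for any function $f$,
\begin{equation}\label{eq:ipw}
\E\big[Jf(A,X)/q(A,X)\mid X\big]=f(1,X)-f(0,X).
\end{equation}
Taking $f=m$ shows that $m(1,X)-m(0,X)$ is square integrable. So the true scores $\psi_i$ are i.i.d.\ with mean $\mu$ and finite variance. We claim that $\widehat\mu_i=\psi_i+\xi_i+\zeta_i$, where, given $\mathcal F_k$, the pairs $(\xi_i,\zeta_i)$ with $i\in\mathcal D_k$ are i.i.d.\ and satisfy
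\begin{equation}\label{eq:split}
\E_k\xi=0,\qquad \|\xi\|_k=o_p(1),\qquad \E_k|\zeta|=o_p(n^{-1/2}).
\end{equation}

Let $d=\widehat m-m$ and $w=1/\widehat q-1/q$, evaluated at $(A,X)$ unless shown otherwise. For a constant $C$ we have $|w|\le C|\widehat q-q|\le C$. Subtracting \eqref{eq:score} from its estimated version gives $\xi+\zeta$, with
\[
\xi=\big[d(1,X)-d(0,X)-Jd/q\big]+JwR,\qquad \zeta=-Jwd .
\]
By \eqref{eq:ipw}, the bracket equals $\E_k(Jd/q\mid X)-Jd/q$. It is therefore centered, with norm at most $\|d\|_k/\epsilon=o_p(1)$. The term $JwR$ is centered too, and for every $L>0$,
\begin{equation}\label{eq:trunc}
\|wR\|_k^2\le L^2\|w\|_k^2+C^2\,\E\big[R^2\,\mathbb I(|R|>L)\big].
\end{equation}
Letting $n\to\infty$ and then $L\to\infty$ gives $\|wR\|_k=o_p(1)$. Finally, $\E_k|\zeta|\le\|w\|_k\|d\|_k=o_p(n^{-1/2})$. This proves \eqref{eq:split}.

\medskip\noindent\textit{Step II.}
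For a vector $x$ of length $n$ and $0\le j\le n$, let $S_j(x)=\sum_{i>n-j}x_{\Pi_1(i)}$ be the sum of its last $j$ entries in the order $\Pi_1$.

Fix $k$ and $\delta>0$, and condition on $\mathcal F_k$ and $\Pi_1$. The contributions of fold $k$ to $S_1(\xi),\dots,S_n(\xi)$ are then partial sums of at most $n$ independent centered variables. By Kolmogorov's inequality, the conditional probability that any of them exceeds $\delta\sqrt n$ in absolute value is at most $\|\xi\|_k^2/\delta^2=o_p(1)$. By bounded convergence, the unconditional probability tends to zero. Adding the $K$ folds, which requires no independence between them, gives $\max_j|S_j(\xi)|=o_p(\sqrt n)$. In the same way, Markov's inequality gives $\sum_i\xi_i^2=o_p(n)$ and $\sum_i|\zeta_i|=o_p(\sqrt n)$. Hence
\begin{equation}\label{eq:errors}
\max_j|S_j(\widehat\mu)-S_j(\psi)|=o_p(\sqrt n),\qquad \sum_i(\widehat\mu_i-\psi_i)^2=o_p(n).
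\end{equation}

By the second bound and the triangle inequality, $\widehat\sigma$ differs by $o_p(1)$ from the sample standard deviation of the $\psi_i$. So $\widehat\sigma\to\sigma$ in probability. The same bound gives $\max_i|\widehat\mu_i|=o_p(\sqrt n)$, because $\Prob(\max_i|\psi_i|>\delta\sqrt n)\le n\Prob(\psi^2>\delta^2n)\to0$. Lemma \ref{lem:path} and the first bound in \eqref{eq:errors} now yield
\begin{equation}\label{eq:rep}
\widehat\sigma\,|T^{(1)}|=n^{-1/2}\max_{0\le j\le n}S_j(\psi)+o_p(1).
\end{equation}

Suppose $\mu\le0$. Then $S_j(\psi)\le\sigma U_j$, where $U_j=(S_j(\psi)-j\mu)/\sigma$. Since $\Pi_1$ is independent of the data, $(U_j)_{j\le n}$ has the law of the first $n$ steps of a fixed random walk as in Lemma \ref{lem:max}. That lemma, \eqref{eq:rep} and the continuity of $\Phi$ give $\limsup_n\Prob(|T^{(1)}|\ge z)\le2\Phi(-z)$ for all $z>0$. Equivalently,
\begin{equation}\label{eq:valid}
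\limsup_n\Prob(p_1\le u)\le u\qquad(0<u<1).
\end{equation}

\medskip\noindent\textit{Step III.}
If $\widehat p_Q<\alpha$, then at least $\gamma B$ of the $p_b$ are below $\alpha\gamma$. The $p_b$ all have the same law, so Markov's inequality gives
\[
\Prob(\widehat p_Q<\alpha)\le\gamma^{-1}\Prob(p_1<\alpha\gamma).
\]
Together with \eqref{eq:valid}, this proves (i).

For (ii), the lower bound in Lemma \ref{lem:path} shows that, for all $b$ at once,
\[
|T^{(b)}|\ge Z_n:=\sqrt n\,\overline\mu/\widehat\sigma .
\]
By \eqref{eq:errors} and the law of large numbers, $\overline\mu\to\mu>0$ in probability, so $Z_n\to\infty$ in probability. Both $\widehat p_Q$ and $\widehat p_C$ are at most $2\Phi(-Z_n)/\gamma$, which tends to zero in probability. \qed

\subsection{Proof of Theorem \ref{thm:dynamic}}
Steps II and III use only \eqref{eq:split} and the fact that the $\psi_i$ are i.i.d.\ with mean $\mu$ and variance in $(0,\infty)$. So it suffices to redo Step I.

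Fix $a$ and omit it from $V$ and $\omega$. Put $D_t=Y_t+V_{t+1}(X_{t+1})-V_t(X_t)$. This variable is bounded, and Assumption \ref{as:markov} gives the Bellman equation $\E(D_t\mid X_t,A_t=a)=0$. Thus $\psi^a$ has mean $\E V_1(X_1)$ and finite variance.

Let $u_t=(\widehat\omega_t-\omega_t)(X_t,A_t)$ and $v_t=(\widehat V_t-V_t)(X_t)$, with $v_{H+1}=0$. The error in estimating $\psi^a$ is $\xi+\zeta$, where
\[
\xi=v_1+\sum_{t=1}^H\omega_t(v_{t+1}-v_t)+\sum_{t=1}^Hu_tD_t,\qquad
\zeta=\sum_{t=1}^Hu_t(v_{t+1}-v_t).
\]
With the estimates held fixed, the definition of $\omega_t$ gives $\E_k[\omega_t(v_{t+1}-v_t)]=\E^av_{t+1}-\E^av_t$. These terms telescope to $-\E^av_1=-\E_kv_1$. Also $\E_k(u_tD_t)=0$, since $u_t$ vanishes unless $A_t=a$. Hence $\E_k\xi=0$.

The terms $v_1$ and $u_tD_t$ have norm $o_p(1)$. So does each product $\omega_tv_j$. This is immediate if $\omega_t$ is bounded, and otherwise follows by truncating $\omega_t$ as in \eqref{eq:trunc}. Finally, $\E_k|\zeta|=o_p(n^{-1/2})$ by the Cauchy--Schwarz inequality. Taking the difference over $a$ and dividing by $H$ gives \eqref{eq:split}. \qed

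\section{The Cauchy combination}
This section proves Proposition \ref{prop:cauchy}. Limits in $n$ are taken with $B$ fixed.

\subsection{Joint limit of the permuted statistics}\label{sec:joint}
If $\mu<0$, the strong law of large numbers gives $\max_jS_j(\psi)=O_p(1)$. By \eqref{eq:rep}, each $p_b$ tends to $1$ in probability. Both aggregated $p$-values are at least $p_{(1)}$, so both rejection probabilities tend to zero.

For $\mu=0$ we use two classical facts about the standard Brownian bridge $G$ on $[0,1]$.
\begin{enumerate}
\item[(F1)] Let real numbers $x_{n1},\dots,x_{nn}$ satisfy $\sum_ix_{ni}=0$, $\sum_ix_{ni}^2=1$ and $\max_i|x_{ni}|\to0$. Put them in uniform random order. Then the sum of the first $\lfloor nt\rfloor$ of them converges in law to $G$ in $D[0,1]$ \citep[Theorem 24.1]{billingsley1968}.
\item[(F2)] $\Prob(\sup_t\{G(t)+ty\}>r)=e^{-2r(r-y)}$ for $r>\max(0,y)$ \citep[Section 4.3]{karatzas1991}.
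\end{enumerate}

\begin{lemma}\label{lem:joint}
Let $Z$ be standard normal and $E_1,E_2,\dots$ standard exponential, all independent. If $\mu=0$, then $(|T^{(b)}|)_{b\le B}$ converges in law to $(M_b)_{b\le B}$, where
\[
M_b=\tfrac12\Big(Z+\sqrt{Z^2+2E_b}\Big).
\]
Each $P_b=2\Phi(-M_b)$ is uniform on $(0,1)$.
\end{lemma}

\begin{proof}
Put $x_{ni}=(\widehat\mu_i-\overline\mu)/(\sqrt{n-1}\,\widehat\sigma)$. Let $G_{n,b}(t)$ be the sum of the last $\lfloor nt\rfloor$ of these numbers in the order $\Pi_b$. By Step II, $\max_i|x_{ni}|\to0$ in probability, so every subsequence has a further one along which this holds almost surely. Along it, (F1) shows that the law of $(G_{n,b})_{b\le B}$ given the pseudo-outcomes converges to that of independent bridges $(G_b)_{b\le B}$.

The statistic $Z_n$ is a function of the pseudo-outcomes, and it is asymptotically standard normal by \eqref{eq:errors}. Hence $(Z_n,G_{n,1},\dots,G_{n,B})$ converges in law to $(Z,G_1,\dots,G_B)$, with independent components. By Lemma \ref{lem:path},
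\[
|T^{(b)}|=\sup_t\{G_{n,b}(t)+tZ_n\}+o_p(1).
\]
The joint limit is therefore $(\sup_t\{G_b(t)+tZ\})_{b\le B}$. By (F2), this has the same conditional law given $Z$ as $(M_b)_{b\le B}$, since $2M_b(M_b-Z)=E_b$. Finally, $G_b(t)+tZ$ is a Brownian motion, so $P_b$ is uniform by the reflection principle.
\end{proof}

Put $C_B=B^{-1}\sum_b\cot(\pi P_b)$. The order statistics of the $P_b$ have no atoms. Neither has $C_B$, which is strictly increasing in $E_1$. Thus the rejection probabilities of both rules converge, and
\[
\rho_B(\alpha)=\Prob\{C_B>\cot(\pi\alpha)\}.
\]

\subsection{Proof of Proposition \ref{prop:cauchy}}
It remains to prove (i) and (ii).

\medskip\noindent\textit{Part (i).}
For $0<s<1/\alpha$, let $f_{B,\alpha}(s)$ be the probability that $C_B>\cot(\pi\alpha)$ given $\Phi(-Z)=\alpha s$. Set $f_{B,\alpha}(s)=0$ for $s\ge1/\alpha$. Since $\Phi(-Z)$ is uniform, $\rho_B(\alpha)/\alpha=\int_0^\infty f_{B,\alpha}(s)\,ds$.

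Fix $s$ and the $E_b$, and let $\alpha\to0$. Then $Z\to\infty$ and $M_b^2-Z^2\to E_b$. With $\phi$ the standard normal density, $\Phi(-y)\sim\phi(y)/y$ as $y\to\infty$, so $P_b/\alpha\to2se^{-E_b/2}$. As $\cot x\sim1/x$ near zero,
\[
f_{B,\alpha}(s)\to f_B(s):=\Prob\Big(\frac1{2B}\sum_{b=1}^Be^{E_b/2}>s\Big),
\qquad \int_0^\infty f_B(s)\,ds=\tfrac12\,\E e^{E_1/2}=1 .
\]
A union bound gives $f_{B,\alpha}\le Bf_{1,\alpha}$. Also $\int f_{1,\alpha}=1=\int f_1$, because $P_1$ is uniform. The generalized dominated convergence theorem gives $\int f_{B,\alpha}\to1$.

\medskip\noindent\textit{Part (ii).}
Let $\alpha=0.05$ and define $z$ by $\Phi(-z)=\alpha$. For $y>0$ put $g(y)=\E[\cot(\pi P_1)\mid Z=y]$. The integrand is bounded below, since $P_1\le2\Phi(-y)<1$, and it is continuous and increasing in $y$.

It suffices to show that $g(z)>\cot(\pi\alpha)$. Indeed, monotone convergence then gives $z'\in(0,z)$ such that $g(y)>\cot(\pi\alpha)$ for all $y\ge z'$. Given $Z=y\ge z'$, the strong law gives $C_B\to g(y)$ as $B\to\infty$. By Fatou's lemma,
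\[
\liminf_B\rho_B(\alpha)\ge\Phi(-z')>\alpha .
\]

To bound $g(z)$, let $h(y)=\phi(y)/\Phi(-y)$ and $c=h(z)-z$. The function $h$ is convex \citep{sampford1953}, and $h'(z)=c\,h(z)$. Hence $h(z+u)\ge h(z)(1+cu)$. Given $Z=z$, the variable $M_1-z$ has density $2(z+2u)e^{-2u(z+u)}$ on $u>0$. Put $I_j=\int_0^\infty u^je^{-zu-3u^2/2}\,du$. Substitution and integration by parts give
\[
I_0=\frac1{\sqrt3\,h(z/\sqrt3)},\qquad zI_0+3I_1=1,\qquad zI_1+3I_2=I_0 .
\]
Therefore
\[
\alpha\,\E(1/P_1\mid Z=z)=\int_0^\infty(z+2u)\,\frac{h(z+u)}{h(z)}\,e^{-zu-3u^2/2}\,du
\ \ge\ 1-(1-zc)I_1+2cI_2 .
\]
To five decimals, $z=1.64485$, $c=0.41786$, $I_0=0.38880$, $I_1=0.12016$ and $I_2=0.06372$. So the right side exceeds
\[
1-0.313\times0.121+2\times0.417\times0.0636>1.015 .
\]
Given $Z=z$, we have $\pi P_1\le\pi/10$. The function $1/x-\cot x$ is increasing on $(0,\pi)$ and is less than $0.106$ at $\pi/10$. Consequently
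\[
g(z)>\frac{1.015}{0.05\,\pi}-0.106>6.35>6.32>\cot(0.05\,\pi).
\]
This proves (ii). \qed

\end{document}
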